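# CONSTRAINED LINEAR QUADRATIC CONTROL PROBLEMS WITH IMPULSES ONLY AT THE ENDPOINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the value function of a time-invariant linear quadratic problem in $\mathbb R^n$ with closed convex input and state constraints. The state and terminal weights are positive definite, and the control weight may be singular. Under primal and dual Slater conditions, this value function is known to be described by a pair of dual problems over arcs of bounded variation. We show that two impulses suffice on the relative interior of its domain: once the set of admissible velocities is closed, the value is attained by a unique arc, which is locally of class $H^1$ on the open time interval. This result and the Legendre-Fenchel duality hold under the primal Slater condition alone. Without any constraint qualification they hold for all but at most $n$ feasible initial times, after the data are restricted to a suitable affine subspace. Examples show that the Sobolev exponent is optimal, that interior jumps occur from boundary points of the domain, and that exceptional times exist.

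## 1. INTRODUCTION

We consider Linear Quadratic (LQ) problems with convex constraints on the input and the state, and with a cost that need not be coercive in the input. Minimizing sequences may then develop jumps. Our purpose is to determine which discontinuous trajectories are needed to describe the value function and its conjugate.

For coercive problems without state constraints, the primal and dual value functions are conjugate by Rockafellar and Wolenski (2000). The closest work to ours is Hermosilla and Wolenski (2017, Theorem 2.1), which builds on Rockafellar (1976). It identifies the lower semicontinuous envelopes of the two LQ value functions with the values of problems over arcs of bounded variation, and it obtains duality on the relative interiors of their domains. It assumes a Slater condition for the primal problem and another for the dual. The second fails, for instance, when the input is unconstrained, has no cost and acts nontrivially. Hermosilla and Wolenski (2019) treat fully convex Bolza problems and add a characteristic method, again over arcs of bounded variation. Pennanen and Perkkiö (2014, Theorem 3.4) allow constraints that are discontinuous in time, under interiority conditions on both sides.

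For time-invariant data and a horizon of positive length, Theorem 2.1 below strengthens the theorem of Hermosilla and Wolenski (2017) as follows.

- On the relative interiors of the domains, general arcs of bounded variation are unnecessary. Both duality formulas are attained by arcs that are locally $H^1$ on the open time interval and have at most one initial and one terminal impulse. This is the main contribution, and it adds to their conclusion even under their hypotheses.
- The dual Slater condition is removed.
- The primal Slater condition is also removed, provided that the data are restricted to an affine subspace and at most $n$ feasible initial times are excluded. In general the restriction is needed, and exceptional times do occur.

As explained in Remark 2.1, the extended problems are formed with the closure of the set of admissible velocities.

Impulses are known to be confined to the endpoints in some other settings. These include unconstrained singular LQ problems (Hautus and Silverman, 1983), continuous linear programs with constant coefficients (Shindin and Weiss, 2014), and economic models whose Hamiltonian is strictly concave in the state (Arrow and Kurz, 1970). For state constrained problems, Hager (1979), Galbraith and Vinter (2003) and Bonnans (2010) prove Lipschitz continuity of optimal controls. They assume strong convexity in the control, smooth constraints and independence conditions on the active constraints. None of these is assumed here.

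Several of our tools are classical. The perturbation arguments follow Rockafellar (1971, 1976), and the restriction to a subspace is in the spirit of facial reduction (Borwein and Wolkowicz, 1981). Testing a duality gap with translates of a solution is the method of regularity via duality; see Brenier (1999) and Santambrogio (2018). The monotonicity of $\langle x_1-x_2,y_1-y_2\rangle$ along two Hamiltonian trajectories goes back to Rockafellar (1970b). We turn that monotonicity into a Riccati inequality, which controls the derivative of the state using only the total variation of the dual arc.

Section 2 introduces the problems and states the results. Section 3 studies the associated Lagrangian. The proofs are in Section 4, and Section 5 contains examples and conclusions.

### 1.1. Notation, basic definitions, and preliminaries

We write $f^*$, $\partial f$, $\operatorname{dom}(f)$ and $\operatorname{cl}f$ for the conjugate, subdifferential, effective domain and lower semicontinuous envelope of $f$. For a convex set $\mathbf D$, we denote by $\delta_{\mathbf D}$, $\sigma_{\mathbf D}$, $\mathbf D^\circ$, $\mathbf D_\infty$ and $\operatorname{ri}(\mathbf D)$ its indicator, support function, polar cone, recession cone and relative interior. For a square matrix $M$ we set $f_M(z)=\frac12\langle Mz,z\rangle$.

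The following facts are standard. See Rockafellar (1970a, Theorems 7.4, 12.2, 16.4 and 23.4), Zalinescu (2002, Chapter 2) and Rockafellar and Wets (2009, Chapter 14).

**Lemma 1.1.**

1. *A proper convex function $f$ on $\mathbb R^k$ satisfies $\operatorname{cl}f=f^{**}$. On $\operatorname{ri}(\operatorname{dom}(f))$ the function $\operatorname{cl}f$ equals $f$ and is subdifferentiable.*
2. *If $f$ is finite and convex on $\mathbb R^k$ and $\mathbf D$ is nonempty and convex, then $(f+\delta_{\mathbf D})^*(p)=\min_d\{f^*(p-d)+\sigma_{\mathbf D}(d)\}$.*
3. *A convex function on a Banach space that is finite at $0$ and bounded above near $0$ has a subgradient at $0$.*
4. *If $\mathbf G\subseteq\mathbb R^k\times\mathbb R^l$ is closed and a measurable function $g$ takes values in its first projection, then $(g,h)$ takes values in $\mathbf G$ for some measurable $h$.*

Fix $T>0$ and $\tau\in[0,T)$. The spaces of absolutely continuous arcs and of arcs of bounded variation on $[\tau,T]$ are $\mathbf{AC}$ and $\mathbf{BV}$. We regard $y\in\mathbf{BV}$ as a right-continuous function on $\mathbb R$, equal to $y(\tau^-)$ before $\tau$ and to $y(T^+)$ after $T$. Its derivative is the measure
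$$dy=\dot y\,dt+\pi_y\,d\mu$$
on $[\tau,T]$, where $\mu\ge0$ is singular and may have atoms at $\tau$ and $T$. The space $H^1_{\rm loc}$ always refers to the open interval $(\tau,T)$.

## 2. LQ AND DUAL PROBLEMS

The data are sets $\mathbf X\subseteq\mathbb R^n$ and $\mathbf U\subseteq\mathbb R^m$, $n\times n$ matrices $A,P,Q$, an $n\times m$ matrix $B$ and an $m\times m$ matrix $R$. Our standing assumption is the following.

**Hypothesis 1.** *The sets $\mathbf X$ and $\mathbf U$ are nonempty, closed and convex. The matrices $P,Q,R$ are symmetric, with $P,Q$ positive definite and $R$ positive semi-definite.*

We put $S=R^{1/2}$ and $q(x,\rho)=f_P(x)+\frac12|\rho|^2$, so that $q(x,Su)=f_P(x)+f_R(u)$. The primal Slater condition, stated next, is assumed only where it is mentioned.

**Hypothesis 2.** *Some $x\in\mathbf{AC}$ satisfies $x(t)\in\operatorname{int}(\mathbf X)$ on $[\tau,T]$ and $\dot x\in Ax+B\mathbf U$ a.e.*

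### 2.1. LQ problem

A *process* on a compact interval is a pair $(x,u)$, with $x$ absolutely continuous, $u\in L^1$ and $Su\in L^2$, such that
$$\dot x=Ax+Bu\ \text{ a.e.},\qquad u(t)\in\mathbf U\ \text{ a.e.},\qquad x(t)\in\mathbf X\ \text{ for all }t.\tag{1}$$

**Problem 2.1** (LQ problem). *Among the processes on $[\tau,T]$ with $x(\tau)=\xi$, minimize*
$$\int_\tau^T[f_P(x)+f_R(u)]\,dt+f_Q(x(T)).$$

Its value $\vartheta_\tau(\xi)$ is a nonnegative convex function of $\xi\in\mathbb R^n$.

The constraints may hide linear equations on the state. To account for them, given an affine set $\mathbf V\subseteq\mathbb R^n$ with direction space $\mathbf V_0=\mathbf V-\mathbf V$, we define
$$\mathbf Z=\{(x,u)\in\mathbf X\times\mathbf U\mid x\in\mathbf V,\ Ax+Bu\in\mathbf V_0\}.$$

**Definition 2.1.** The set $\mathbf V$ is a *frame at $\tau$* if the following conditions hold.

- (F1) The state of every process on $[\tau,T]$ stays in $\mathbf V$.
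- (F2) There are a process $(\bar x,\bar u)$ on $[\tau,T]$, a linear map $F:\mathbf V_0\to\mathbb R^m$ and $r>0$ such that, for a.e. $t$,
$$(\bar x(t)+d,\ \bar u(t)+Fd)\in\mathbf Z\qquad\text{for all }d\in\mathbf V_0\text{ with }|d|\le r.$$

By (F1), every process on $[\tau,T]$ takes values in $\mathbf Z$ a.e. Restricting the data to a frame therefore does not change Problem 2.1.

**Proposition 2.1.** *Assume Hypothesis 1.*

1. *If Hypothesis 2 holds, then $\mathbb R^n$ is a frame at $\tau$.*
2. *With at most $n$ exceptions, every $\tau\in[0,T)$ such that $\operatorname{dom}(\vartheta_\tau)\neq\emptyset$ admits a frame.*

### 2.2. Dual problem

Fix a frame $\mathbf V$ at $\tau$. The objects defined from here on depend on it. Let
$$\mathbf C=\overline{\{(x,Ax+Bu,Su)\mid(x,u)\in\mathbf Z\}},\qquad \hat{\mathbf X}=\overline{\{x\mid (x,u)\in\mathbf Z\text{ for some }u\}},$$
$$K(y,w)=\sup_{(x,v,\rho)\in\mathbf C}\{\langle w,x\rangle+\langle y,v\rangle-q(x,\rho)\},\qquad \mathbf Y=\{y\mid K(y,0)<+\infty\}.$$
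When $\mathbf V=\mathbb R^n$ we have $\hat{\mathbf X}=\mathbf X$ and
$$K(y,w)=(f_P+\delta_{\mathbf X})^*(w+A^*y)+(f_R+\delta_{\mathbf U})^*(B^*y).$$
These are the dual data of Hermosilla and Wolenski (2017).

**Problem 2.2** (Dual problem). *Among the arcs $y\in\mathbf{AC}$ with $y(\tau)=-\eta$, minimize*
$$\int_\tau^TK(y,\dot y)\,dt+f_{Q^{-1}}(y(T)).$$

Its value $\omega_\tau(\eta)$ is a convex function of $\eta$.

### 2.3. Extended LQ problems and their duals

The cone of impulses is $\Gamma=\mathbf Y^\circ$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf Y$. Along $\ker\Pi$, impulses of both signs are free. As in the transformation of Goh (1966), that component of the state behaves like a control, so we only require it to be square integrable.

An *extended process from $\xi$* is a triple $(x,\rho,b)$, with $x\in L^2(\tau,T;\mathbb R^n)$, $\rho\in L^2(\tau,T;\mathbb R^m)$ and $b\in\mathbb R^n$, that has the following property. When $x$ is prolonged by $\xi$ before $\tau$ and by $b$ after $T$, the function $\Pi x$ has a representative in $\mathbf{BV}$, and
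$$d(\Pi x)=v\,dt+\pi\,d\mu,\qquad (x,v,\rho)\in\mathbf C\ \ dt\text{-a.e.},\qquad \pi\in\Gamma\ \ \mu\text{-a.e.}\tag{2}$$

**Problem 2.3** (Extended LQ problem). *Among the extended processes from $\xi$, minimize*
$$J_\tau(x,\rho,b)=\int_\tau^Tq(x,\rho)\,dt+f_Q(b).$$

We denote its value by $\mathbf v^{\rm ext}_\tau(\xi)$. The value under the additional constraints $\xi,b\in\hat{\mathbf X}$ is $\vartheta^{\rm ext}_\tau(\xi)$.

**Problem 2.4** (Extended dual problem). *Among the arcs $y\in\mathbf{BV}$ with $y(\tau^-)=-\eta$, minimize $I_\tau(y)+f_{Q^{-1}}(y(T^+))$, where*
$$I_\tau(y)=\int_\tau^TK(y,\dot y)\,dt+\int_{[\tau,T]}\sigma_{\hat{\mathbf X}}(\pi_y)\,d\mu .$$

We denote its value by $\mathbf w^{\rm ext}_\tau(\eta)$. The value under the additional constraints $-\eta,\,y(T^+)\in\overline{\mathbf Y}$ is $\omega^{\rm ext}_\tau(\eta)$.

Both integrands in $I_\tau$ have integrable minorants, so $I_\tau(y)$ is well defined. By Lemma 3.1 below, $I_\tau(y)<+\infty$ forces $y(t)\in\overline{\mathbf Y}$ on $[\tau,T)$. The same lemma shows that a process $(x,u)$ gives an extended process $(x,Su,x(T))$, whose endpoints lie in $\hat{\mathbf X}$. Hence
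$$0\le\mathbf v^{\rm ext}_\tau\le\vartheta^{\rm ext}_\tau\le\vartheta_\tau,\qquad \mathbf w^{\rm ext}_\tau\le\omega^{\rm ext}_\tau\le\omega_\tau.\tag{3}$$

**Remark 2.1.** Under the hypotheses of Hermosilla and Wolenski (2017), we may take $\mathbf V=\mathbb R^n$, and $\Pi$ is the identity. Problems 2.3 and 2.4 are then the problems in their Section 3.1, with the Lagrangian replaced by its lower semicontinuous envelope. The closure in the definition of $\mathbf C$ is superfluous if
$$\ker(B)\cap\ker(R)\cap\mathbf U_\infty=\{0\},\tag{4}$$
a condition also used by Deride et al. (2024).

In general the closure is needed, even under both Slater conditions. Take $n=1$, $A=0$, $R=0$, $Bu=u_1$, $\mathbf U=\{u\in\mathbb R^2\mid u_1>0,\ u_1u_2\ge1\}$ and $\mathbf X=(-\infty,0]$. Then $(\operatorname{cl}\vartheta_\tau)(0)=0$. However, no arc from $0$ with $\dot x\in B\mathbf U$ and nonnegative impulses stays in $\mathbf X$.

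**Definition 2.2.** A *two-impulse process* is an extended process with $x,\rho\in H^1_{\rm loc}$. The set of two-impulse processes from $\xi$ is $\mathcal T(\xi)$.

Such a process satisfies $(x,\dot x,\rho)\in\mathbf C$ a.e. It has neither jumps nor a singular continuous part in $(\tau,T)$. Its only impulses are $(\Pi x)(\tau^+)-\xi\in\Gamma$ and $b-(\Pi x)(T^-)\in\Gamma$.

### 2.4. Main results

**Theorem 2.1.** *Assume Hypothesis 1. Let $\tau\in[0,T)$ and let $\mathbf V$ be a frame at $\tau$, such as those provided by Proposition 2.1. Then $\operatorname{cl}\vartheta_\tau=\vartheta^{\rm ext}_\tau$ and $\operatorname{cl}\omega_\tau=\omega^{\rm ext}_\tau$. For every $\xi\in\operatorname{ri}(\operatorname{dom}(\vartheta_\tau))$,*
$$\vartheta_\tau(\xi)=(\mathbf w^{\rm ext}_\tau)^*(\xi)=\min\{J_\tau(x,\rho,b)\mid (x,\rho,b)\in\mathcal T(\xi),\ b\in\hat{\mathbf X}\}.\tag{5}$$
*For every $\eta\in\operatorname{ri}(\operatorname{dom}(\omega_\tau))$,*
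$$\omega_\tau(\eta)=(\mathbf v^{\rm ext}_\tau)^*(\eta)=\max\{\langle\xi,\eta\rangle-J_\tau(x,\rho,b)\mid \xi\in\mathbb R^n,\ (x,\rho,b)\in\mathcal T(\xi)\}.\tag{6}$$
*The minimizer in (5) is unique. Every minimizing sequence $(x_k,u_k)$ for $\vartheta_\tau(\xi)$ converges to it, in the sense that $(x_k,Su_k)\to(x,\rho)$ in $L^2$ and $x_k(T)\to b$.*

We deduce this theorem from the next one, which also quantifies the regularity.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1 the following statements hold.*

1. *On all of $\mathbb R^n$,*
$$\vartheta_\tau^*=\mathbf w^{\rm ext}_\tau,\quad(\mathbf w^{\rm ext}_\tau)^*=\vartheta^{\rm ext}_\tau,\quad\omega_\tau^*=\mathbf v^{\rm ext}_\tau,\quad(\mathbf v^{\rm ext}_\tau)^*=\omega^{\rm ext}_\tau .$$
*Each of the four extended values is attained when it is finite, and the primal minimizers are unique.*

2. *Let $\eta\in\partial\vartheta^{\rm ext}_\tau(\xi)$, respectively $\eta\in\partial\mathbf v^{\rm ext}_\tau(\xi)$. Then the minimizer $(x,\rho,b)$ for $\vartheta^{\rm ext}_\tau(\xi)$, respectively $\mathbf v^{\rm ext}_\tau(\xi)$, is a two-impulse process. For $0<\ell<(T-\tau)/2$ it satisfies*
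$$\int_{\tau+\ell}^{T-\ell}\big[\langle P\dot x,\dot x\rangle+|\dot\rho|^2\big]dt\le\frac{c\,(1+|\xi|)^2(1+|\eta|)^2}{\ell^3},$$
*where $c$ does not depend on $\xi$, $\eta$ or $\ell$.*

Under (4), the optimal arc is driven by an ordinary control between its two impulses.

**Corollary 2.1.** *Suppose that (4) and the assumptions of Theorem 2.1 hold. Let $\xi\in\operatorname{ri}(\operatorname{dom}(\vartheta_\tau))$ and let $(x,\rho,b)$ be the minimizer in (5). Then there is $u\in L^2_{\rm loc}(\tau,T)$ with $Su=\rho$ such that (1) holds on $(\tau,T)$, and both impulses lie in $B(\ker(R)\cap\mathbf U_\infty)$. If $R$ is positive definite, then $(x,u)$ solves Problem 2.1 and $u\in H^1_{\rm loc}$.*

## 3. FORMULATION AS A CALCULUS OF VARIATIONS PROBLEM

The Lagrangian behind Problem 2.3 is
$$L(x,v)=\min\{q(x,\rho)\mid(x,v,\rho)\in\mathbf C\},$$
with $\min\emptyset=+\infty$. Since $\mathbf C$ is nonempty, closed and convex and $q$ is coercive, $L$ is proper, convex and lower semicontinuous. By definition $K(y,w)=L^*(w,y)$, and so
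$$L(x,v)=\sup_{y,w}\{\langle w,x\rangle+\langle y,v\rangle-K(y,w)\}.\tag{7}$$

**Lemma 3.1.** *The set $\mathbf Y$ is a convex cone containing $0$. Moreover, $\operatorname{dom}(K)=\mathbf Y\times\mathbb R^n$, $K(0,w)\le f_{P^{-1}}(w)$, and*
$$\Gamma=\{d\mid(0,d,0)\in\mathbf C_\infty\}.$$
*In particular, the conditions $d\in\Gamma$ and $(x,v,\rho)\in\mathbf C$ depend on $d$ and $v$ only through $\Pi d$ and $\Pi v$.*

*Proof.* Regard $q$ as a function of $(x,v,\rho)$. Lemma 1.1(2) gives
$$K(y,w)=\min_{w',s}\{f_{P^{-1}}(w-w')+\tfrac12|s|^2+\sigma_{\mathbf C}(w',y,s)\}.$$
Since $\operatorname{dom}(\sigma_{\mathbf C})$ is a convex cone, this proves the assertions about $\mathbf Y$ and $K$.

If $(0,d,0)\in\mathbf C_\infty$, then $\langle y,d\rangle\le0$ whenever $K(y,0)<+\infty$, so $d\in\Gamma$. Conversely, let $d\in\Gamma$ and $(x,v)\in\operatorname{dom}(L)$. By (7), $L(x,v+td)\le L(x,v)$ for $t\geq0$. Thus $(x,v+td,\rho_t)\in\mathbf C$ with $\rho_t$ bounded, which gives $(0,d,0)\in\mathbf C_\infty$. The last assertion holds because the subspace $\ker\Pi$ is contained in $\Gamma$. ∎

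The next lemma is a standard description of the supremum of a family of measures.

**Lemma 3.2.** *Let $\nu_i=a_i\,dt+s_i\,d\mu$, $i\in\mathbb N$, be finite signed measures on $[\tau,T]$, with $\mu\ge0$ finite and singular. Suppose that $\sum_{i\le k}\int\alpha_i\,d\nu_i\le c$ for every $k$ and all smooth $\alpha_i\ge0$ with $\sum_{i\le k}\alpha_i=1$. Then*
$$\int\sup_ia_i\,dt+\int\sup_is_i\,d\mu\le c.$$

*Proof.* Fix $k$. Partition $[\tau,T]$ into Borel sets $E_i$, $i\le k$, such that on $E_i$ the density of $\nu_i$ with respect to $dt+\mu$ is the largest among those of index at most $k$. For any compact sets $E_i'\subseteq E_i$ there is a smooth partition of unity with $\alpha_i=1$ on $E'_i$. By inner regularity, $\sum_{i\le k}\nu_i(E_i)\le c$. Monotone convergence as $k\to\infty$ completes the proof. ∎

### 3.1. Formulation for the extended problems

Extended processes can be recognized by testing against smooth functions.

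**Lemma 3.3.** *Let $x\in L^2$, $\xi,b\in\mathbb R^n$ and $c\in\mathbb R$. Suppose that, for all smooth $y,w:[\tau,T]\to\mathbb R^n$,*
$$\langle b,y(T)\rangle-\langle\xi,y(\tau)\rangle+\int_\tau^T[\langle x,w-\dot y\rangle-K(y,w)]\,dt\le c.\tag{8}$$
*Then there is an extended process $(x,\rho,b)$ from $\xi$ with $\int_\tau^Tq(x,\rho)\,dt\le c$.*

*Proof.* Prolong $x$ by $\xi$ and $b$. For $y_0\in\mathbf Y$, the distributional derivative of $\langle y_0,x\rangle$ is the functional
$$\alpha\mapsto\langle b,y_0\rangle\alpha(T)-\langle\xi,y_0\rangle\alpha(\tau)-\int_\tau^T\langle x,y_0\rangle\dot\alpha\,dt .$$
Taking $(y,w)=(\alpha y_0,0)$ in (8) shows that it is bounded above on the smooth functions with $0\le\alpha\le1$. Replacing $\alpha$ by $1-\alpha$ shows that it is also bounded below there. It is therefore a finite measure. Hence $\Pi x\in\mathbf{BV}$, and we write $d(\Pi x)=v\,dt+\pi\,d\mu$.

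Choose $(y_i,w_i)\in\operatorname{dom}(K)$ so that the points $(y_i,w_i,K(y_i,w_i))$ are dense in the graph of $K$ over its domain. Insert $(y,w)=\sum_{i\le k}\alpha_i(y_i,w_i)$ in (8). By convexity of $K$, Lemma 3.2 applies to
$$\nu_i=[\langle w_i,x\rangle+\langle y_i,v\rangle-K(y_i,w_i)]\,dt+\langle y_i,\pi\rangle\,d\mu .$$
By (7) and the identity $\sigma_{\mathbf Y}=\delta_\Gamma$, it yields
$$\int L(x,v)\,dt+\int\delta_\Gamma(\pi)\,d\mu\le c.$$
Finally, Lemma 1.1(4) gives a measurable $\rho$ with $(x,v,\rho)\in\mathbf C$ and $q(x,\rho)\le L(x,v)$ a.e. ∎

## 4. PROOF OF MAIN RESULTS

We begin with two lemmas, both under the assumptions of Theorem 2.1. The first contains weak duality and the regularity argument. Let $\lambda>0$ be the least eigenvalue of $P$, and let $\operatorname{Var}(y)$ be the variation of $y$ on the open interval $(\tau,T)$.

**Lemma 4.1.** *Let $(x,\rho,b)$ be an extended process from $\xi$. Let $y\in\mathbf{BV}$ satisfy $y(\tau^-)=-\eta$ and $I_\tau(y)<+\infty$. Assume that*
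$$\text{(i)}\ \ \xi,b\in\hat{\mathbf X}\qquad\text{or}\qquad\text{(ii)}\ \ -\eta,\ y(T^+)\in\overline{\mathbf Y}.$$
*Then*
$$G:=J_\tau(x,\rho,b)+I_\tau(y)+f_{Q^{-1}}(y(T^+))-\langle\xi,\eta\rangle\ge0.$$
*If $G=0$, then $x,\rho\in H^1_{\rm loc}$ and, for $0<\ell<(T-\tau)/2$,*
$$\int_{\tau+\ell}^{T-\ell}\big[\langle P\dot x,\dot x\rangle+|\dot\rho|^2\big]dt\le\frac{2\operatorname{Var}(y)^2}{\lambda\ell^3}.\tag{9}$$

*Proof. Step 1: the gap in the open interval.* Let $\iota=K(y,\dot y)\,dt+\sigma_{\hat{\mathbf X}}(\pi_y)\,d\mu$, which is a finite signed measure. Call a smooth pair $\zeta=(z,r)$ on an open subinterval of $(\tau,T)$ *admissible* if $(z,\dot z,r)\in\mathbf C$ everywhere. For such a pair,
$$\gamma[\zeta;y]:=q(\zeta)\,dt+\iota-d\langle z,y\rangle\ \ge0.\tag{10}$$
Indeed, the absolutely continuous part is nonnegative by the definition of $K$. The singular part is nonnegative because $z$ takes values in $\hat{\mathbf X}$.

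Let the subscript $\varepsilon$ denote convolution with a nonnegative mollifier supported in $[-\varepsilon,\varepsilon]$. On $(\tau+\varepsilon,T-\varepsilon)$, condition (2) gives $(x_\varepsilon,v_\varepsilon,\rho_\varepsilon)\in\mathbf C$ and $\Pi\dot x_\varepsilon-v_\varepsilon\in\Gamma$. By Lemma 3.1, the pair $\zeta_\varepsilon=(x_\varepsilon,\rho_\varepsilon)$ is admissible. Put $\gamma_\varepsilon=\gamma[\zeta_\varepsilon;y]$.

Let $s<t$ in $(\tau,T)$ be continuity points of $\Pi x$. Since $y=\Pi y$ on $(\tau,T)$,
$$\lim_{\varepsilon\to0}\gamma_\varepsilon((s,t])=\int_s^tq(x,\rho)+\iota((s,t])-\langle\Pi x(t),y(t)\rangle+\langle\Pi x(s),y(s)\rangle .\tag{11}$$
Write $x_\tau=(\Pi x)(\tau^+)$ and $x_T=(\Pi x)(T^-)$. As $s\downarrow\tau$ and $t\uparrow T$, the nonnegative quantity (11) increases to
$$G_0=\int_\tau^Tq(x,\rho)\,dt+\iota((\tau,T))-\langle x_T,y(T^-)\rangle+\langle x_\tau,y(\tau^+)\rangle .$$

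*Step 2: the endpoints.* Set $(x^-,x^+)=(\xi,x_\tau)$ at $\tau$ and $(x^-,x^+)=(x_T,b)$ at $T$. Let $y^\pm$ be the one-sided limits of $y$ at the same point. In both cases $x^+-x^-\in\Gamma$. We claim that
$$\langle x^+,y^+\rangle-\langle x^-,y^-\rangle\le\sigma_{\hat{\mathbf X}}(y^+-y^-).\tag{12}$$
The left side equals each of
$$\langle x^-,y^+-y^-\rangle+\langle x^+-x^-,y^+\rangle\quad\text{and}\quad\langle x^+,y^+-y^-\rangle+\langle x^+-x^-,y^-\rangle .$$
Recall that $y(\tau^+),y(T^-)\in\overline{\mathbf Y}=\Gamma^\circ$. In case (i), the claim follows from the first expression at $\tau$ and from the second at $T$.

In case (ii), use the second expression at $\tau$ and the first at $T$. Here $y^\pm\in\overline{\mathbf Y}$, so the last term of each expression is nonpositive. The remaining term is at most $\sigma_{\hat{\mathbf X}}(y^+-y^-)$, because $y^+-y^-$ lies in the range of $\Pi$ and $x_\tau,x_T$ lie in the closure of $\Pi\hat{\mathbf X}$.

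The right side of (12) is the atom of $\iota$ at the endpoint. Adding the two instances of (12) and the inequality $f_Q(b)+f_{Q^{-1}}(y(T^+))\ge-\langle b,y(T^+)\rangle$, we get $G\ge G_0\ge0$.

From now on let $G=0$. Then (11) shows that $\gamma_\varepsilon(E)\to0$ for every compact $E\subset(\tau,T)$.

*Step 3: time translations.* Let $\zeta,\zeta'$ be admissible and $0<\theta<1$. Apply (10) to $(1-\theta)\zeta+\theta\zeta'$. Since $q$ is quadratic, we obtain
$$\gamma[\zeta';y]-\gamma[\zeta;y]\ge(1-\theta)\,q(\zeta'-\zeta)\,dt-\theta^{-1}\gamma[\zeta;y].\tag{13}$$
For $h>0$ write $g^h=g(\cdot+h)$ and $\Delta g=g^h-g$. The data do not depend on time. Hence $\zeta^h_\varepsilon$ is admissible, and (13) also holds for $y^h$, with $\iota$ translated accordingly.

Add the inequalities (13) for $(\zeta,\zeta',y)=(\zeta_\varepsilon,\zeta^h_\varepsilon,y)$ and for $(\zeta^h_\varepsilon,\zeta_\varepsilon,y^h)$. On the left, the terms containing $q$ and $\iota$ cancel, and we are left with
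$$d\langle\Delta x_\varepsilon,\Delta y\rangle\ge2(1-\theta)\,q(\Delta\zeta_\varepsilon)\,dt-\theta^{-1}(\gamma_\varepsilon+\gamma_\varepsilon^h).$$
Let $\varepsilon\to0$ and then $\theta\to0$. The functions
$$\varphi=\langle\Delta x,\Delta y\rangle,\qquad N=\langle P\Delta x,\Delta x\rangle+|\Delta\rho|^2$$
then satisfy $d\varphi\ge N\,dt$ in the sense of distributions on $(\tau,T-h)$. In particular $\varphi$ has a nondecreasing representative, which we use below.

*Step 4: a Riccati inequality.* We have
$$\lambda\varphi^2\le N|\Delta y|^2\le\dot\varphi\,|\Delta y|^2\ \text{ a.e.},\qquad\int_\tau^{T-h}|\Delta y|\,dt\le h\operatorname{Var}(y).$$
Let $h<T-\tau-2\ell$ and $t_1=T-h-\ell$. Suppose that $\varphi(t_1)>0$. On $(t_1,T-h)$ we then have $\Delta y\ne0$ a.e., and $-1/\varphi$ is negative and nondecreasing. Using Jensen's inequality in the last step,
$$\frac1{\varphi(t_1)}\ge\int_{t_1}^{T-h}\frac{\dot\varphi}{\varphi^2}\,dt\ge\lambda\int_{t_1}^{T-h}\frac{dt}{|\Delta y|^2}\ge\frac{\lambda\ell^3}{h^2\operatorname{Var}(y)^2}.$$
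Thus $\varphi(t_1)\le h^2\operatorname{Var}(y)^2/(\lambda\ell^3)$, whatever the sign of $\varphi(t_1)$. The same argument on $(\tau,\tau+\ell)$ gives the same upper bound for $-\varphi(\tau+\ell)$. Consequently,
$$\int_{\tau+\ell}^{T-h-\ell}N\,dt\le\varphi(t_1)-\varphi(\tau+\ell)\le\frac{2h^2\operatorname{Var}(y)^2}{\lambda\ell^3}.$$
Divide by $h^2$ and let $h\to0$. The characterization of $H^1$ by difference quotients gives $x,\rho\in H^1_{\rm loc}$ and (9). ∎

The second lemma produces dual arcs and bounds their variation.

**Lemma 4.2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with $0\le f\le f_Q$, and let $\eta\in\mathbb R^n$. Suppose that*
$$\Lambda:=\sup\Big\{\langle\eta,x(\tau)\rangle-\int_\tau^Tq(x,Su)\,dt-f(x(T))\Big\}<+\infty,$$
*where the supremum is over all processes on $[\tau,T]$. Then there is $y\in\mathbf{BV}$ with $y(\tau^-)=-\eta$ such that*
$$I_\tau(y)+f^*(-y(T^+))\le\Lambda,\qquad\operatorname{Var}(y)\le c_0(1+|\eta|+\max\{\Lambda,0\}).$$
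*The constant $c_0$ does not depend on $f$ or $\eta$.*

*Proof.* For $e\in C([\tau,T];\mathbf V_0)$, let $p(e)$ be the infimum of
$$\int_\tau^Tq(x+e,Su)\,dt+f(x(T))-\langle\eta,x(\tau)\rangle$$
over $x\in\mathbf{AC}$ and $u\in L^1$ with $(x+e,u)\in\mathbf Z$ and $\dot x=A(x+e)+Bu$ a.e. The function $p$ is convex, and $p(0)=-\Lambda$ by (F1).

Condition (F2) implies $(A+BF)\mathbf V_0\subseteq\mathbf V_0$. Given $e$, solve $\dot d=(A+BF)(d+e)$ in $\mathbf V_0$ with $d(\tau)=0$. When $\|e\|_\infty$ is small, the pair $x=\bar x+d$, $u=\bar u+F(d+e)$ is feasible for $p(e)$. So there are $r_0,c_1>0$, independent of $f$ and $\eta$, such that
$$p(e)\le c_1(1+|\eta|)\qquad\text{whenever }\|e\|_\infty\le r_0.$$
By Lemma 1.1(3), $p$ has a subgradient at $0$. It is a $\mathbf V_0$-valued measure $\nu$ with $r_0\|\nu\|\le c_1(1+|\eta|)+\Lambda$. Define $y_0\in\mathbf{BV}$ by $y_0(\tau^-)=-\eta$ and $dy_0=\nu$.

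Let $(z,u):[\tau,T]\to\mathbf Z$ be continuous and let $b\in\mathbf V$. The arc $x(t)=b-\int_t^T(Az+Bu)$ stays in $\mathbf V$, so $(x,u)$ is feasible for $p(z-x)$. Integration by parts gives
$$\int\langle x,d\nu\rangle=\langle b,y_0(T^+)\rangle+\langle x(\tau),\eta\rangle-\int_\tau^T\langle y_0,Az+Bu\rangle\,dt .$$
The inequality $p(z-x)\ge-\Lambda+\int\langle z-x,d\nu\rangle$ therefore implies
$$\int\langle z,d\nu\rangle+\int_\tau^T[\langle y_0,Az+Bu\rangle-q(z,Su)]\,dt\le\Lambda+\langle b,y_0(T^+)\rangle+f(b).$$
Take $(z,u)=\sum_{i\le k}\alpha_i(x_i,u_i)$, where the sequence $(x_i,u_i)$ is dense in $\mathbf Z$. By convexity of $q$, Lemma 3.2 applies to the measures
$$\langle x_i,dy_0\rangle+[\langle y_0,Ax_i+Bu_i\rangle-q(x_i,Su_i)]\,dt.$$
Their supremum has total mass $I_\tau(y_0)$. Since $b\in\mathbf V$ is arbitrary,
$$I_\tau(y_0)+(f+\delta_{\mathbf V})^*(-y_0(T^+))\le\Lambda .$$
By Lemma 1.1(2), the second term equals $f^*(-y_0(T^+)-a)+\sigma_{\mathbf V}(a)$ for some $a\in\mathbb R^n$. Let $y$ be $y_0$ with the additional jump $a$ at $T$. Since $\sigma_{\hat{\mathbf X}}$ is sublinear and $\hat{\mathbf X}\subseteq\mathbf V$, we have $I_\tau(y)\le I_\tau(y_0)+\sigma_{\mathbf V}(a)$. Also $\operatorname{Var}(y)\le\|\nu\|$, so $y$ has the required properties. ∎

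### 4.1. Proof of Proposition 2.1

For part (1), let $x$ be given by Hypothesis 2. Select a measurable $u$ with values in $\mathbf U$ and $Bu=\dot x-Ax$. Let $u_k$ equal $u$ where $|u|\le k$, and a fixed point of $\mathbf U$ elsewhere. Then $Bu_k\to Bu$ in $L^1$, so the corresponding trajectories from $x(\tau)$ converge uniformly to $x$. For large $k$ they stay in a compact subset of $\operatorname{int}(\mathbf X)$. This gives (F2) for $\mathbf V=\mathbb R^n$ with $F=0$, and (F1) is trivial.

For part (2), we first show that a process can be made to carry a fixed fraction of its own time average at every instant.

**Lemma 4.3.** *Let $z=(x,u)$ be a continuous process on an interval $\mathcal I$, with values in a closed convex set $\mathbf D\subseteq\mathbf X\times\mathbf U$. Let $[\alpha,\beta]\subset\operatorname{int}(\mathcal I)$ with $\alpha<\beta$, and let $z^*$ be the mean of $z$ on $[\alpha,\beta]$. Then there are $c\in(0,1)$ and a process on $[\alpha,\beta]$ with values in $cz^*+(1-c)\mathbf D$.*

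*Proof.* Among the open subintervals of $\mathcal I$ to the left of $\alpha$, choose $\mathcal J$ so that the affine hull $\mathbf W$ of $x(\mathcal J)$ has least dimension. Then the image under $x$ of every nondegenerate subinterval of $\mathcal J$ also has affine hull $\mathbf W$. Choose $t_0$ and $s>0$ with $[t_0-2s,t_0+s]\subset\mathcal J$ and $\beta+s\in\mathcal I$.

For a bounded measurable $g$ on $[-s,s]$, write
$$z_g(t)=(x_g(t),u_g(t))=\int_{-s}^sg(r)z(t+r)\,dr .$$
If $g$ is a probability density, then $z_g$ is a process. Let $\kappa\equiv1/(2s)$.

The map $g\mapsto x_g(t_0)$ sends the functions of zero mean onto $\mathbf W-\mathbf W$. Indeed, a vector orthogonal to its range has constant inner product with $x$ on $[t_0-s,t_0+s]$, hence with the points of $\mathbf W$. So there is $g$ of zero mean with $x_g(t_0)=x_\kappa(t_0)-x_\kappa(t_0-s)$. For small $\theta\in(0,1)$, the function $\kappa'=\kappa+\frac\theta{1-\theta}g$ is a probability density with $\kappa'\ge\kappa/2$, and
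$$x_\kappa(t_0)=(1-\theta)x_{\kappa'}(t_0)+\theta x_\kappa(t_0-s).\tag{14}$$

Define $z^+=z_\kappa$ on $[t_0-s,t_0]$, and recursively
$$z^+(t)=(1-\theta)z_{\kappa'}(t)+\theta z^+(t-s),\qquad t_0<t\le\beta .$$
By (14), the state of $z^+$ is continuous at $t_0$. Induction over steps of length $s$ then shows that $z^+$ is a process.

Unwinding the recursion, we find $z^+(t)=\int p_t(r)z(r)\,dr$ for a probability density $p_t$. For $t\in[\alpha,\beta]$ this density satisfies
$$p_t\ge\frac{(1-\theta)\theta^k}{4s}\ \text{ on }[\alpha,t],\qquad k=\lceil(\beta-t_0)/s\rceil .$$
The same construction in reversed time gives a process $z^-$ on $[\alpha,\beta]$ whose densities have a uniform positive lower bound on $[t,\beta]$. The densities of $\frac12(z^++z^-)$ are therefore at least $c/(\beta-\alpha)$ on $[\alpha,\beta]$, for some $c\in(0,1)$ independent of $t$. This is the required process. ∎

For $\ell>0$, let $\mathbf V(\ell)$ be the affine hull of all states visited by processes on intervals of length $\ell$. These sets decrease as $\ell$ increases. Call $\ell$ *exceptional* if $\mathbf V(\ell')\ne\mathbf V(\ell)$ for all $\ell'>\ell$.

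Distinct exceptional lengths give sets of distinct dimensions. If $\mathbf V(\ell)$ is empty, then $\ell$ is not exceptional. The same is true if $\mathbf V(\ell)$ is a point, because a process with constant state can be repeated indefinitely. So there are at most $n$ exceptional lengths.

Suppose that $T-\tau$ is not exceptional and that $\mathbf V:=\mathbf V(T-\tau)$ is nonempty. Condition (F1) holds by definition. We have $\mathbf V=\mathbf V(\ell')$ for some $\ell'>T-\tau$. Hence there are finitely many processes $z_j=(x_j,u_j)$ on an interval $\mathcal I$ with $[\tau,T]\subset\operatorname{int}(\mathcal I)$, and times $t_j\in\operatorname{int}(\mathcal I)$, such that the points $x_j(t_j)$ affinely span $\mathbf V$.

These processes take values in $\mathbf Z$ a.e. After mollifying them and shrinking $\mathcal I$ slightly, we may assume that they are continuous, with the same properties. Choose $[\alpha,\beta]\subset\operatorname{int}(\mathcal I)$ containing $[\tau,T]$ and all the $t_j$.

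Let $\mathbf H\subseteq\mathbf Z$ be the convex hull of $\bigcup_jz_j([\alpha,\beta])$. Let $z^*$ be the average over $j$ of the means of $z_j$ on $[\alpha,\beta]$. By continuity of the $z_j$, an affine function that is nonnegative on $\mathbf H$ and vanishes at $z^*$ vanishes on $\mathbf H$. Thus $z^*\in\operatorname{ri}(\mathbf H)$.

The affine hull of $\mathbf H$ projects onto $\mathbf V$. Therefore there is a linear map $F:\mathbf V_0\to\mathbb R^m$ such that $z^*+(d,Fd)\in\mathbf H$ for all small $d\in\mathbf V_0$.

Apply Lemma 4.3 to each $z_j$ with $\mathbf D=\mathbf Z$, decrease the constants to a common $c$, and average the resulting processes. We obtain a process $\bar z$ with values in $cz^*+(1-c)\mathbf Z$. For all small $d\in\mathbf V_0$ and all $t\in[\tau,T]$,
$$\bar z(t)+c\,(d,Fd)\in c\mathbf H+(1-c)\mathbf Z\subseteq\mathbf Z.$$
This is (F2). ∎

### 4.2. Proof of Theorem 2.1

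We use Theorem 2.2, which is proved independently in the next subsection. The function $\vartheta_\tau$ is proper by (F2). The function $\omega_\tau$ is proper because $\omega_\tau(0)\le0$ and its conjugate $\mathbf v^{\rm ext}_\tau$ is finite somewhere. Theorem 2.2(1) and Lemma 1.1(1) now give the two envelopes and the first equalities in (5) and (6).

If $\xi\in\operatorname{ri}(\operatorname{dom}(\vartheta_\tau))$, then $\partial\vartheta^{\rm ext}_\tau(\xi)\ne\emptyset$. By Theorem 2.2(2), the unique minimizer for $\vartheta^{\rm ext}_\tau(\xi)$ lies in $\mathcal T(\xi)$. This proves (5).

If $\eta\in\operatorname{ri}(\operatorname{dom}(\omega_\tau))$, choose $\xi\in\partial\omega^{\rm ext}_\tau(\eta)$. Then $\eta\in\partial\mathbf v^{\rm ext}_\tau(\xi)$, so the supremum defining $(\mathbf v^{\rm ext}_\tau)^*(\eta)$ is attained at $\xi$. By Theorem 2.2(2), the minimizer for $\mathbf v^{\rm ext}_\tau(\xi)$ lies in $\mathcal T(\xi)$. This proves (6).

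Finally, let $\chi$ be the minimizer in (5) and let $\chi_k=(x_k,Su_k,x_k(T))$. The midpoint of $\chi$ and $\chi_k$ is feasible for $\vartheta^{\rm ext}_\tau(\xi)$. The parallelogram law gives
$$\tfrac12J_\tau(\chi_k-\chi)\le J_\tau(\chi_k)-\vartheta_\tau(\xi)\to0,$$
which is the asserted convergence. ∎

### 4.3. Proof of Theorem 2.2

Lemma 4.1 gives, for all $\xi$ and $\eta$,
$$\vartheta^{\rm ext}_\tau(\xi)+\mathbf w^{\rm ext}_\tau(\eta)\ge\langle\xi,\eta\rangle,\qquad\mathbf v^{\rm ext}_\tau(\xi)+\omega^{\rm ext}_\tau(\eta)\ge\langle\xi,\eta\rangle .$$
Together with (3), this yields
$$\vartheta_\tau^*\le\mathbf w^{\rm ext}_\tau,\quad(\mathbf w^{\rm ext}_\tau)^*\le\vartheta^{\rm ext}_\tau,\quad\omega_\tau^*\le\mathbf v^{\rm ext}_\tau,\quad(\mathbf v^{\rm ext}_\tau)^*\le\omega^{\rm ext}_\tau .\tag{15}$$
None of the left sides takes the value $-\infty$. For each inequality, we take a point where the left side is finite and construct a feasible element for the right side whose cost is no larger. This proves both equality and attainment.

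*First inequality.* Apply Lemma 4.2 with $f=f_Q$, for which $\Lambda=\vartheta_\tau^*(\eta)$.

*Second inequality.* By the first equality, its left side is $\operatorname{cl}\vartheta_\tau$. Take processes $(x_k,u_k)$ with $x_k(\tau)\to\xi$ whose costs tend to $(\operatorname{cl}\vartheta_\tau)(\xi)$. Along a subsequence, $x_k\to x$ weakly in $L^2$ and $x_k(T)\to b$. Both $\xi$ and $b$ lie in $\hat{\mathbf X}$. For smooth $y,w$ we have
$$\langle w,x_k\rangle+\langle y,\dot x_k\rangle-K(y,w)\le q(x_k,Su_k)\quad\text{a.e.}$$
Integrating by parts and passing to the limit gives (8) with $c=(\operatorname{cl}\vartheta_\tau)(\xi)-f_Q(b)$. Lemma 3.3 provides the required extended process.

*Third inequality.* Let $\omega_\tau^*(\xi)<+\infty$. For $(e,a)\in L^2\times\mathbb R^n$, put
$$p(e,a)=\inf_{y\text{ smooth}}\Big\{\int_\tau^TK(y,\dot y+e)\,dt+f_{Q^{-1}}(y(T)+a)+\langle\xi,y(\tau)\rangle\Big\}.$$
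This function is convex, and $p(0,0)\ge-\omega^*_\tau(\xi)$. Taking $y=0$ and using Lemma 3.1 shows that $p$ is bounded above on bounded sets. It therefore has a subgradient $(x,-b)$ at the origin.

For smooth $y,w$, the subgradient inequality at $e=w-\dot y$ and $a=-Qb-y(T)$ gives
$$\int_\tau^TK(y,w)\,dt+f_Q(b)+\langle\xi,y(\tau)\rangle\ge-\omega_\tau^*(\xi)+\int_\tau^T\langle x,w-\dot y\rangle\,dt+2f_Q(b)+\langle b,y(T)\rangle .$$
This is (8) with $c=\omega_\tau^*(\xi)-f_Q(b)$, and Lemma 3.3 applies again.

*Fourth inequality.* Let $(\mathbf v^{\rm ext}_\tau)^*(\eta)<+\infty$. Adding an initial impulse shows that $\mathbf v^{\rm ext}_\tau(\xi-d)\le\mathbf v^{\rm ext}_\tau(\xi)$ for all $d\in\Gamma$. Hence $-\eta\in\Gamma^\circ=\overline{\mathbf Y}$.

Let $f(z)=\min_{d\in\Gamma}f_Q(z+d)$. This function is convex, satisfies $0\le f\le f_Q$, and has
$$f^*(-y)=f_{Q^{-1}}(y)+\delta_{\overline{\mathbf Y}}(y).$$
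A process followed by a terminal impulse in $\Gamma$ is an extended process. So, for this $f$, we have $\Lambda\le(\mathbf v^{\rm ext}_\tau)^*(\eta)$. The arc given by Lemma 4.2 is feasible for $\omega^{\rm ext}_\tau(\eta)$ and has cost at most $(\mathbf v^{\rm ext}_\tau)^*(\eta)$.

The primal feasible sets are convex and $J_\tau$ is strictly convex, so the primal minimizers are unique. This completes part (1).

For part (2), let $\eta$ be a subgradient as in the statement. Let $y$ be the optimal dual arc constructed for the first, respectively the fourth, inequality in (15). By part (1), the primal and dual values add up to $\langle\xi,\eta\rangle$. Thus $G=0$ in case (i), respectively case (ii), of Lemma 4.1.

The primal value is nonnegative, so $\Lambda\le|\xi||\eta|$. Lemma 4.2 then gives $\operatorname{Var}(y)\le c_0(1+|\xi|)(1+|\eta|)$. The conclusion follows from (9), with $c=2c_0^2/\lambda$. ∎

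### 4.4. Proof of Corollary 2.1

Condition (4) gives a constant $c_2$ such that
$$|u|\le c_2(1+|Bu|+|Su|)\qquad\text{for all }u\in\mathbf U.\tag{16}$$
Otherwise, normalizing a sequence that violates this bound would produce a unit vector in the intersection (4).

By (16), the set whose closure defines $\mathbf C$ is already closed. Lemma 1.1(4) gives a measurable $u$ with $(x,u)\in\mathbf Z$, $\dot x=Ax+Bu$ and $Su=\rho$ a.e. By (16) again, $u\in L^2_{\rm loc}$. The state constraint holds everywhere on $(\tau,T)$ by continuity.

Let $d\in\Gamma$. By Lemma 3.1 there are $u_k\in\mathbf U$ with $Bu_k=Bu_0+kd$ and $Su_k=Su_0$. By (16), the sequence $u_k/k$ has a cluster point $\theta$. It satisfies $\theta\in\ker(R)\cap\mathbf U_\infty$ and $B\theta=d$, which proves the statement about the impulses.

If $R$ is positive definite, it follows that $\Gamma=\{0\}$ and that $\Pi$ is the identity. Then $x\in\mathbf{AC}$, $x(\tau)=\xi$ and $x(T)=b$. Moreover $u=S^{-1}\rho\in L^2\cap H^1_{\rm loc}$, so $(x,u)$ solves Problem 2.1. ∎

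## 5. EXAMPLES AND CONCLUSIONS

In all the examples, $P$ and $Q$ are identity matrices and $R=0$.

**Example 5.1** (The Sobolev exponent is optimal). Let $[\tau,T]=[0,1]$, and let $\alpha\in H^1(0,1)$ be any nondecreasing function with $\alpha\le-1$. We realize $\alpha$ as a coordinate of the minimizer in (5).

Let $M(s)$ be the supremum of the means of $1+\dot\alpha$ over the subintervals of $[0,1]$ containing $s$. By the Hardy-Littlewood maximal theorem, $M\in L^2$. Put
$$W(t)=c+2\int_0^t(t-s)M(s)^2ds,\qquad\beta=(2W-\alpha^2)^{1/2},\qquad\bar w=(\alpha,\beta).$$
For large $c$, the function $\beta$ is nondecreasing and satisfies $|\beta(t)-\beta(s)|\le|t-s|+|\alpha(t)-\alpha(s)|$. The definition of $M$ then gives
$$W(t)-W(s)-\dot W(s)(t-s)\ge\big(|t-s|+|\alpha(t)-\alpha(s)|\big)^2\ge\tfrac12|\bar w(t)-\bar w(s)|^2 .$$
Since $W=\frac12|\bar w|^2$, this says that $(t,\bar w(t))$ belongs to the closed convex set
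$$\mathbf X=\{(z,w)\in\mathbb R\times\mathbb R^2\mid\langle\bar w(s),w-\bar w(s)\rangle\ge\dot W(s)(z-s)\ \text{ for all }s\in[0,1]\}.$$

Take $\dot x=u$ and $\mathbf U=\{1\}\times[0,\infty)^2$. The trajectory $(t,\alpha(t)-1,\beta(t))$ satisfies every inequality defining $\mathbf X$ with slack at least $1$. So Hypothesis 2 holds, and the initial point $\xi$ of this trajectory is interior to $\operatorname{dom}(\vartheta_0)$. With $\mathbf V=\mathbb R^3$, the cone $\mathbf Y=\mathbb R\times(-\infty,0]^2$ has nonempty interior, so the dual Slater condition holds as well.

Every extended process from $\xi$ has first coordinate $t$. Also, $(t,w)\in\mathbf X$ implies $|w|\ge|\bar w(t)|$. The minimizer therefore jumps to $(0,\bar w(0))$ and then follows $(t,\bar w(t))$. Hence $H^1_{\rm loc}$ cannot be replaced by $W^{1,p}_{\rm loc}$ for any $p>2$, nor by a local Hölder class of exponent greater than $1/2$.

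**Example 5.2** (Boundary points and exceptional times). Let $\tau=0$ and $x=(z,a)\in\mathbb C\times\mathbb R$, with $\dot z=iz$ and $\dot a=u\ge0$. Let $\mathbf X$ be the convex hull of
$$\{(e^{is},1)\mid-\pi/3\le s\le0\}\cup\{(e^{is},2)\mid|s|\le\pi/3\}.$$
Its projection on the $z$-plane is $\{|z|\le1,\ \operatorname{Re}z\ge\frac12\}$. Its section over $e^{is}$ is $[1,2]$ for $-\pi/3\le s\le0$, and $\{2\}$ for $0<s\le\pi/3$.

First let $T=\pi/2$. For small $\varepsilon>0$, the trajectory $(0.9\,e^{i(t-\pi/4)},2-\varepsilon)$ stays in $\operatorname{int}(\mathbf X)$, so $\mathbb R^3$ is a frame. The point $\xi=(e^{-i\pi/3},1)$ belongs to $\operatorname{dom}(\vartheta_0)$. The minimizer for $\vartheta^{\rm ext}_0(\xi)$ has $a=1$ before time $\pi/3$ and $a=2$ afterwards. So the attainment in (5) does not extend to the whole domain.

Now let $T=2\pi/3$. Every process has $z(t)=e^{i(t-\pi/3)}$, and $\operatorname{dom}(\vartheta_0)=\{e^{-i\pi/3}\}\times[1,2]$. From the relative interior point $(e^{-i\pi/3},3/2)$, minimizing sequences converge in $L^2$ to an arc that jumps at time $\pi/3$. The conclusion of Theorem 2.1 fails, so no frame exists at this initial time.

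**Example 5.3** (The restriction to a frame is needed). Let $\mathbf X=\mathbb R\times\{0\}$ and $\mathbf U=(-\infty,0]\times\{-1\}$, with $\dot x_1=u_1$ and $\dot x_2=x_1+u_2$. The only trajectory is $x\equiv(1,0)$. Thus $\vartheta_\tau$ is lower semicontinuous and $\vartheta_\tau(1,0)=(T-\tau+1)/2$.

If Problem 2.3 were formed with $\mathbf V=\mathbb R^2$, a terminal impulse to the origin would reduce the cost to $(T-\tau)/2$. The envelope formula would then fail for every $\tau$. With the frame $\mathbf V=\{(1,0)\}$, Theorem 2.1 applies for every $\tau<T$.

In summary, whenever a frame exists, impulses inside the time interval are needed only for initial states on the relative boundary of the domain of the value function. The proof uses the time invariance of the data in the translation argument, and the positive definiteness of $P$ in the Riccati inequality. We have not treated a singular $P$. In that case impulses of higher order can have finite cost, and it remains to decide whether $P^{1/2}x$ is still locally of class $H^1$.
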